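# Wavelet modulation without entropy conditions for natural exponential families with convex quadratic variance functions

Claude

*Autonomous unpublished manuscript*

## Summary

We prove an oracle inequality for wavelet shrinkage of independent Gaussian, Poisson, gamma, negative binomial or generalised hyperbolic secant observations with known variance function. It holds for the Haar basis and for periodised compactly supported wavelets with Hölder exponent above one. It needs no condition on the means or on the class of competing diagonal shrinkers. Let $\rho^*$ be the risk of the best diagonal shrinker and let $\nu$ be one plus the average variance. A single estimator has risk at most a constant times $\rho^*\{1+\log(\nu/\rho^*)\}+1/n$. For the Haar basis the constant multiplying the logarithm is asymptotically 2, which no estimator can improve. For binomial data and the Haar basis no such inequality is possible, but one holds if the success probabilities are bounded away from one.

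*Some key words*: Ideal risk; Minimax constant; Modulation estimator; Natural exponential family; Oracle inequality; Wavelet thresholding.

## 1. Introduction

A modulation estimator multiplies each empirical wavelet coefficient by a data-dependent factor in $[0,1]$. Its natural benchmark is the best choice of factors from a class $\mathscr H$, made by an oracle that knows the signal. Beran & Dümbgen (1998) studied this comparison for homoscedastic data, and Antoniadis & Sapatinas (2001) took it to natural exponential families with quadratic variance functions. Propositions 1 and 2 of the latter paper bound the discrepancy between estimator and oracle by

$$
CJ(\mathscr H)\,n^{-1/2}\big[\{E\,\mathrm{ave}(\hat\theta-\theta)^4\}^{1/2}+\{\mathrm{ave}(\sigma^2\theta^2)\}^{1/2}\big], \tag{1}
$$

plus an error from variance estimation. Here $J(\mathscr H)$ is an entropy integral, and the remaining notation is recalled in § 3·1. The bound requires control of fourth moments and does not fall below order $n^{-1/2}$ when the oracle risk does. For the class of all modulators, which is the one used in that paper's computations, it does not tend to zero.

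Later work has followed three lines. Smaller remainders, still depending on the class, were obtained for Gaussian or sub-Gaussian noise by Bellec (2018), Bellec & Yang (2019) and Ghosh et al. (2025). Rates over smoothness classes in exponential families were given by Kolaczyk & Nowak (2005), Brown et al. (2010) and Chen (2022), for regression functions of bounded range.

The third line, closest to ours, concerns the unrestricted oracle. For homoscedastic Gaussian data, Donoho & Johnstone (1994) showed that it can be mimicked within a factor of about $2\log n$, and Abramovich et al. (2006) obtained sharp constants that adapt to sparsity. Averkamp & Houdré (2003) treated identically distributed non-Gaussian noise. For Poisson processes and piecewise constant analysing wavelets, Reynaud-Bouret & Rivoirard (2010) came within a constant multiple of a logarithm of the oracle without assuming a bounded intensity. We know of no corresponding result for unrestricted means in the families with $v_2>0$ or for smooth orthogonal wavelets, and of no sharp constant for unrestricted means when the variance depends on the mean.

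We construct one modulator for which, in the five families with convex variance function and for Haar or sufficiently smooth wavelets, the risk is at most

$$
\rho^*(KL+CL^{3/4})+C/n,\qquad L=1+\log(\nu/\rho^*).
$$

The constants do not depend on $n$ or on the means, and $K=2$ for the Haar basis. Both the entropy and the moments in (1) disappear. The price is the factor $L$, which we show to be unavoidable. When the class is small and the oracle risk is large, (1) can still be the smaller remainder.

The main idea is that the variance cannot be irregular unless the mean is, and an irregular mean is costly even for the oracle. The errors caused by heteroscedasticity can therefore be charged to $\rho^*$.

Section 2 fixes the assumptions. The estimator and its risk bound are in § 3. Lower bounds and the binomial case are in § 4.

## 2. Background material

### 2·1. *The discrete wavelet transform*

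Let $n=2^J\geq2$, and regard the positions $l=1,\ldots,n$ as points of a cycle. Let $W=(w_{tl})$ be an orthogonal matrix with rows $w_t$. Each row has a scale $m_t$ and an arc $I_t$ of the cycle.

*Condition* 1. There are constants $A\geq1$ and $\gamma>1$ with the following properties.

(i) One row, $t_0$, is constant and has scale $n$. For each $m=2,4,\ldots,n$ there are $n/m$ other rows of scale $m$.

(ii) The row $w_t$ vanishes off $I_t$, and $m_t\leq|I_t|\leq Am_t$ and $|w_{tl}|\leq Am_t^{-1/2}$. Each position lies in at most $A$ arcs of each scale.

(iii) If $m_u>m_t$, then on $I_t$ the row $w_u$ is uniformly within $Am_u^{-1/2}(m_t/m_u)$ of a constant, and within $Am_u^{-1/2}(m_t/m_u)^\gamma$ of an affine function.

The Haar transform satisfies Condition 1 with $I_t$ the support of $w_t$, since coarser rows are constant on $I_t$. We always use these arcs in the Haar case.

The full periodised transform for a compactly supported orthonormal wavelet $\psi$ of Hölder exponent $\gamma\in(1,2)$ also satisfies it, with $A$ independent of $n$. Indeed, if $\phi$ is the scaling function, the entries are

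$$
n^{-1/2}\int\psi^{\rm per}_{jk}\{(l+x)/n\}\phi(x)\,dx .
$$

With $m=n2^{-j}$, this is $m^{-1/2}$ times a function of $l/m$ with bounded $C^\gamma$ norm, so Taylor's formula gives (iii). This covers the nearly symmetric wavelets of order 8 used by Antoniadis & Sapatinas (2001).

Write $u\sim t$ if $I_u$ meets $I_t$. Counting positions and using (ii) gives

$$
\#\{u:u\sim t,\ m_u=m\}\leq C\max(1,m_t/m). \tag{2}
$$

In particular, the rows of one scale split into at most $C$ classes, each with pairwise disjoint arcs. Throughout, $C$ is a constant, varying from place to place, that depends only on $A$, $\gamma$ and the variance function. From Proposition 1 onwards it may also depend on the tuning constant $b$ of § 3·1.

### 2·2. *The families*

The observations $Y_l$ are independent, with means $\mu_l$, and come from one natural exponential family with known variance function $V(z)=v_0+v_1z+v_2z^2$ (Morris, 1982). The five families with $v_2\geq0$ are listed below, with $r>0$.

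| Family | $V(z)$ | Means |
|---|---|---|
| Gaussian | $v_0$ | $\mathbb R$ |
| Poisson | $z$ | $[0,\infty)$ |
| Gamma | $z^2/r$ | $(0,\infty)$ |
| Negative binomial | $z+z^2/r$ | $[0,\infty)$ |
| Generalised hyperbolic secant | $r+z^2/r$ | $\mathbb R$ |

In each case the three terms of $V$ are nonnegative. We have $v_1=1$ for the two count families and $v_1=0$ otherwise. The sixth family, the binomial with $V(z)=z-z^2/r$, is excluded until § 4.

Standard moment formulae are

$$
E\{V(Y_l)\}=(1+v_2)V(\mu_l),\qquad E(Y_l-\mu_l)^4=\{(3+2v_2)V^2+VV'^2\}(\mu_l)\leq C\{1+V(\mu_l)\}^2. \tag{3}
$$

For an interior mean $c$, let $\Psi_c$ be the cumulant generating function of the member with mean $c$. Its convex conjugate is

$$
\Phi_c(z)=\int_c^z\frac{z-x}{V(x)}\,dx. \tag{4}
$$

## 3. Modulation without entropy conditions

### 3·1. *Introduction*

Operations on vectors are componentwise, and $\mathrm{ave}$ denotes the average of the $n$ components. Put

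$$
\theta=W\mu,\qquad \hat\theta=WY,\qquad \sigma_t^2=\sum_lw_{tl}^2V(\mu_l).
$$

The risk of an estimator $\check\theta$ is $\rho(\check\theta,\theta)=E\,\mathrm{ave}(\check\theta-\theta)^2$. A modulator $h\in[0,1]^n$ gives the estimator $\hat\theta_h=h\hat\theta$. With $0/0=0$, the ideal risk is

$$
\rho^*=\min_h\rho(\hat\theta_h,\theta)=\mathrm{ave}\{\theta^2\sigma^2/(\theta^2+\sigma^2)\}.
$$

Let $\nu=1+\mathrm{ave}(\sigma^2)$, so that $\rho^*\leq\nu$. Put

$$
S=n\nu=n+\sum_lV(\mu_l),\qquad \hat S=n+\sum_lV(Y_l),\qquad M=1+\max_lV(\mu_l).
$$

For $t\neq t_0$ the entries of $w_t$ sum to zero. Hence $\pi^\pm_{tl}=2(\pm w_{tl})_+/\|w_t\|_1$ defines two probability vectors with disjoint supports. Set

$$
U_t^\pm=\sum_l\pi_{tl}^\pm Y_l,\qquad \chi_t=\|w_t\|_1\|w_t\|_\infty,\qquad \hat s_t^2=\chi_t\{V(U_t^+)+V(U_t^-)\}/2 .
$$

Then $1\leq\chi_t\leq C$. For the Haar basis, $\chi_t=1$ and $U_t^\pm$ are the averages over the two halves of $I_t$.

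Fix a constant $b$. For $q=0,\ldots,J$ let

$$
y_{tq}=b+\log_+(2^q/m_t),\qquad \lambda(y)=2(y+y^{3/4}),
$$

where $\log_+=\max(\log,0)$. Let $\hat q$ be the smallest minimiser of

$$
\sum_{t\neq t_0}\min\{\hat\theta_t^2,\ \lambda(y_{tq})\hat s_t^2\}+2^{-q}\hat S. \tag{5}
$$

Our modulator is

$$
\hat h_{t_0}=1,\qquad \hat h_t=1\{\hat\theta_t^2>\lambda(y_{t\hat q})\hat s_t^2\}\quad(t\neq t_0). \tag{6}
$$

Its ingredients have precedents. Standardising a coefficient by the variance function at local averages is the Fisz device of Fryzlewicz & Nason (2004) and Fryzlewicz (2008). Thresholds that grow with the distance from a critical level appear in Delyon & Juditsky (1996). Criterion (5) is a complexity-penalised least squares criterion in the spirit of Birgé & Massart (2001).

### 3·2. *Controlling heteroscedasticity by the ideal risk*

Write $\mathrm{ave}_t$ for the average over $I_t$, and define

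$$
\bar\mu_t=\mathrm{ave}_t(\mu),\qquad s_t^2=\mathrm{ave}_t\{V(\mu)\},\qquad e_t=v_2\,\mathrm{ave}_t(\mu-\bar\mu_t)^2,
$$

$$
R_t=\theta_t^2s_t^2/(\theta_t^2+s_t^2),\qquad R=\sum_tR_t .
$$

Condition 1(ii) gives

$$
\sigma_t^2\leq Cs_t^2,\qquad \sum_{t:m_t=m}(1+s_t^2)\leq CS/m. \tag{7}
$$

For the Haar basis, $s_t=\sigma_t$ and $R=n\rho^*$.

**LEMMA 1.** *Under Condition 1, the following hold for every $\mu$.*

(a) *If positive weights satisfy $\omega_t\leq\omega_u\{1+|\log(m_t/m_u)|\}$ for all $t,u$, then $\sum\omega_te_t\leq C\sum\omega_t\min(\theta_t^2,\sigma_t^2)$.*

(b) $R\leq Cn\rho^*$.

(c) $M\leq C(1+R)$.

*Proof.* Put $a_t=|\theta_t|m_t^{-1/2}$ and $R_0=\sum\min(\theta_t^2,\sigma_t^2)\leq2n\rho^*$.

(a) The argument is that used for wavelet characterisations of Sobolev norms (Meyer, 1992). On $I_t$ we have $\mu=\sum_{u\sim t}\theta_uw_u$. For the rows coarser than $t$, use Condition 1(iii), (2) and the Cauchy–Schwarz inequality. For the other rows use orthonormality. This gives

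$$
\mathrm{ave}_t(\mu-\bar\mu_t)^2\leq C\sum_{u\sim t,\,m_u>m_t}(m_t/m_u)^{3/2}a_u^2+C\sum_{u\sim t,\,m_u\leq m_t}(m_u/m_t)a_u^2 .
$$

Multiply by $\omega_t$ and sum over $t$. By (2), the coefficient of $a_u^2$ is at most $C\omega_u\sum_{i\geq0}(1+i)2^{-i/2}$. Finally, $\theta_u^2\leq|I_u|\sum_lw_{ul}^2\mu_l^2$ and $v_2z^2\leq V(z)$, so $v_2a_u^2\leq C\min(\theta_u^2,\sigma_u^2)$.

(b) We have

$$
R_t\leq\min(\theta_t^2,v_0)+\min(\theta_t^2,v_1\bar\mu_t)+\min\{\theta_t^2,v_2\,\mathrm{ave}_t(\mu^2)\}.
$$

The first terms sum to at most $R_0$. Since $\bar\mu_t^2\leq2\sum_lw_{tl}^2\{\mu_l^2+(\mu_l-\bar\mu_t)^2\}$, we have $v_2\,\mathrm{ave}_t(\mu^2)\leq2\sigma_t^2+Ce_t$. By (a), the third terms sum to at most $CR_0$. It remains to bound the middle terms for counts, where $0\leq\mu\leq V(\mu)$.

We first show that every affine function $p$ on $I_t$ satisfies

$$
\mathrm{ave}_t|p|\leq C\sum_lw_{tl}^2|p(l)|. \tag{8}
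$$

This is clear for $t_0$. Any other row sums to zero, so

$$
w_{tl}^2\leq\min(A^2/m_t,\ 1-|I_t|^{-1})\leq1-(2A^3)^{-1}.
$$

For $\delta\leq1/2$, the set where $|p|<\delta\max|p|$ has at most $1+4\delta|I_t|$ points. Its weight under $w_t^2$ is thus at most $1-(2A^3)^{-1}+4\delta A^3$. Taking $\delta=(16A^6)^{-1}$ proves (8). It follows that, for every affine $p$,

$$
\bar\mu_t\leq C(\sigma_t^2+\mathrm{ave}_t|\mu-p|). \tag{9}
$$

Let $\mathscr A=\{t:\theta_t^2>A\sigma_t^2\}$, and put

$$
g=\sum_{\mathscr A}\theta_tw_t,\qquad f=\mu-g,\qquad Q=\sum_{\mathscr A}\bar\mu_t .
$$

Then $\|f\|^2\leq AR_0$ and $\sum_{\mathscr A}\sigma_t^2\leq R_0$, so it suffices to prove $Q\leq CR_0$. The Cauchy–Schwarz inequality gives $\theta_t^2\leq Am_t\bar\mu_t\sigma_t^2$. Therefore

$$
\bar\mu_t>1/m_t\quad(t\in\mathscr A),\qquad \sum_{\mathscr A}a_t\leq(AR_0Q)^{1/2}. \tag{10}
$$

Let $\Delta_t=\min_p\mathrm{ave}_t|g-p|$ and $F_t=\mathrm{ave}_t|f|$. By (9), $\bar\mu_t\leq C(\sigma_t^2+\Delta_t+F_t)$. For $t\in\mathscr A$, the first part of (10) allows the last term to be absorbed into the left side whenever $CF_t\leq1/(2m_t)$. Hence

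$$
\bar\mu_t\leq C\{\sigma_t^2+\Delta_t+F_t1(Cm_tF_t>1)\}\quad(t\in\mathscr A).
$$

A row $u\in\mathscr A$ with $u\sim t$ contributes at most $Ca_u(m_t/m_u)^\gamma$ to $\Delta_t$ if $m_u>m_t$, and at most $Ca_um_u/m_t$ otherwise. Since $\gamma>1$, (2) gives $\sum_t\Delta_t\leq C\sum_{\mathscr A}a_u$.

Let $f_l^*$ be the largest average of $|f|$ over arcs containing $l$. The Hardy–Littlewood inequality states that $\|f^*\|\leq C\|f\|$. Summing over dyadic $m$, we obtain

$$
\sum_tF_t1(Cm_tF_t>1)\leq A\sum_l\sum_mm^{-1}f_l^*\,1(Cmf_l^*>1)\leq C\|f^*\|^2\leq CR_0 .
$$

Thus $Q\leq CR_0+C(R_0Q)^{1/2}$, which implies $Q\leq CR_0$.

(c) Let $z=\max|\mu_l|$, attained at position $l$. We may assume that the family is not Gaussian and that $z\geq1$. Then $M-1=V(z)\leq Cz^2$. Also $\mu^2\leq z^2V(\mu)/V(z)$, because $V(x)/x^2$ is nonincreasing in $|x|$.

Put $\delta^2=\sum_t\min(\theta_t^2,s_t^2)/V(z)$. Now take $\mathscr A=\{t:\theta_t^2>s_t^2\}$, with $f$ and $g$ defined from it as before. Then

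$$
\|f\|\leq C\delta z,\qquad \sum_{\mathscr A}a_t^2\leq A\sum_{\mathscr A}\mathrm{ave}_t(\mu^2)\leq A\delta^2z^2 .
$$

If no arc indexed by $\mathscr A$ contains $l$, then $z=|f_l|\leq C\delta z$. Otherwise choose $t\in\mathscr A$ of smallest scale with $l\in I_t$. Write $g=g'+g''$, where $g'$ collects the rows of scale above $m_t$.

At most $A$ terms of $g''$ are nonzero at $l$, so $|g_l''|\leq C\delta z$. By orthonormality, $\mathrm{ave}_t(g''^2)\leq\sum_{\mathscr A}a_u^2$. Hence $g'=\mu-f-g''$ has $\mathrm{ave}_t|g'|\leq C\delta z$. By Condition 1(iii) and (2), the oscillation of $g'$ on $I_t$ is at most $C\delta z$. So $|g_l'|\leq C\delta z$, and again $z\leq C\delta z$.

In both cases $\delta\geq1/C$, which gives $V(z)\leq CR$. □

### 3·3. *Coefficients retained in error*

When $v_2>0$, a few large means can give a coefficient a much heavier tail than it would have under a constant mean. We separate this effect by a coupling. Auxiliary randomisation is used in the proofs only.

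**LEMMA 2.** *Let $\pi$ be a probability vector with $\pi_l\leq1/k$, let $U=\sum\pi_lY_l$, and let $c$ be an interior mean. From $(Y_l:\pi_l>0)$ and independent randomisation one can construct $U'$, with values in the set of means, such that*

$$
\log E(e^{kxU'})\leq k\Psi_c(x)\quad(x\in\mathbb R), \tag{11}
$$

$$
E(|U-U'|-v_1/k)_+^2\leq C\Big\{(EU-c)^2+v_2\sum_l\pi_l^2(\mu_l-c)^2\Big\}. \tag{12}
$$

*Proof.* We take $U'=\sum\pi_lY_l'$ for suitable $Y_l'$. Note that any convex $F$ with $F(0)=0$ satisfies

$$
F(k\pi_lx)\leq k\pi_lF(x). \tag{13}
$$

In the continuous families the $Y_l'$ will be independent members of the family with mean $c$, so (11) follows from (13). In the Gaussian case, $Y_l'=Y_l-\mu_l+c$ gives (12). In the other two cases it suffices that $E(Y_l-Y_l')^2\leq C(\mu_l-c)^2$. For the gamma family take $Y_l'=cY_l/\mu_l$.

For the hyperbolic secant family we use its gamma series representation; see Pitman & Yor (2003). Write the mean as $r\tan\vartheta$ and put $z_j=(j-\frac12)\pi$. With independent standard gamma variables $\Gamma_j$ of shape $r$ and an independent standard normal $G$, let

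$$
T_\vartheta=\sum_{j\geq1}2\Gamma_j/(z_j^2-\vartheta^2),\qquad Y_\vartheta=\vartheta T_\vartheta+T_\vartheta^{1/2}G .
$$

The product formula for the cosine gives $E\exp(xY_\vartheta)=\{\cos\vartheta/\cos(\vartheta+x)\}^r$, so $Y_\vartheta$ has the required law. Since $z_1^2-\vartheta^2\geq\cos\vartheta$, we have $\|T_\vartheta\|_{L^2}\leq C\sec\vartheta$ and $|\partial_\vartheta T_\vartheta|\leq CT_\vartheta\sec\vartheta$. Hence $\|\partial_\vartheta Y_\vartheta\|_{L^2}\leq C\sec^2\vartheta$, and integration in $\vartheta$ gives the bound.

For counts, represent $Y_l$ as conditionally Poisson with mean $\mu_l\Gamma_l$. Here the $\Gamma_l$ are independent gamma variables with mean 1 and variance $v_2$, or equal 1 in the Poisson case. Put $\Lambda=\sum\pi_l\mu_l\Gamma_l$ and $\Lambda'=c\sum\pi_l\Gamma_l$.

If $\Lambda'<\Lambda$, retain each count with probability $\Lambda'/\Lambda$. Otherwise add to each $Y_l$ a Poisson variable of mean $\Lambda'-\Lambda$. Given $\Gamma$, the resulting $Y_l'$ are independent Poisson variables and $E(U'\mid\Gamma)=\Lambda'$. By (13),

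$$
\log E(e^{kxU'}\mid\Gamma)\leq k\Lambda'(e^x-1).
$$

A second use of (13), for the cumulant generating function of $\Gamma_l$, gives (11).

Moreover, $|U-U'|=\sum\pi_lN_l$ for conditionally independent Poisson variables $N_l$, and its conditional mean is $|\Lambda-\Lambda'|$. The variable $|U-U'|^2-\sum\pi_l^2N_l$ is nonnegative and is at least $(|U-U'|-1/k)_+^2$. Its expectation is $E(\Lambda-\Lambda')^2$, which equals the expression in braces in (12). □

**LEMMA 3.** *For each $t\neq t_0$ there are nonnegative random variables $D_t$ and $Z_t(y)$, the latter nonincreasing in $y$, such that, for all $y\geq128$,*

$$
\hat\theta_t^2\,1\{\hat\theta_t^2>\lambda(y)\hat s_t^2\}\leq Z_t(y)+y^{1/2}D_t, \tag{14}
$$

$$
E(D_t)\leq C(\theta_t^2+e_t),\qquad E\{Z_t(y)^p\}\leq C(1+s_t^2)^py^{-8}e^{-y}\quad(p=1,2,4). \tag{15}
$$

*The variables attached to rows with pairwise disjoint arcs are independent.*

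*Proof.* Drop the subscript $t$, and put

$$
k=\frac{\|w\|_1}{2\|w\|_\infty},\qquad d=\frac{U^+-U^-}2,\qquad \bar V=\frac{V(U^+)+V(U^-)}2,\qquad c=\frac{EU^++EU^-}2 .
$$

Then $\pi_l^\pm\leq1/k$, $k\geq\max(1,m/C)$ and $\hat\theta^2=2\chi kd^2$. Convexity gives $V(c)\leq Cs^2$. If $c=0$ in a count family, then $\hat\theta=0$ and there is nothing to prove.

Otherwise apply Lemma 2 to $U^+$ and to $U^-$ with this $c$, using independent randomisation for each sign and each row. Let $d'$ and $\bar V'$ be formed from the resulting variables $U'^\pm$. Define

$$
\Delta=\max_\pm|U^\pm-U'^\pm|,\qquad D'=k(\Delta-v_1/k)_+^2,\qquad N=k\{\Phi_c(U'^+)+\Phi_c(U'^-)\}.
$$

We have $k(EU^\pm-c)^2=\theta^2/(2\chi)$, and Jensen's inequality gives $(c-\bar\mu)^2\leq C\,\mathrm{ave}_t(\mu-\bar\mu)^2$. So (12) yields $E(D')\leq C(\theta^2+e)$. By (11) and Chernoff's bound, $\mathrm{pr}\{k\Phi_c(U'^\pm)>x\}\leq2e^{-x}$. The two variables are independent, so

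$$
\mathrm{pr}(N>x)\leq4(1+x)e^{-x}. \tag{16}
$$

We need two deterministic consequences of (4). Put $z=(U'^++U'^-)/2$. Since $v_2\geq0$, we have $V(z+x)+V(z-x)\leq2\bar V'$ for $|x|\leq|d'|$. As $\Phi_c(z)\geq0$, it follows for $d'\neq0$ that

$$
\frac Nk\geq\int_0^{|d'|}(|d'|-x)\Big\{\frac1{V(z+x)}+\frac1{V(z-x)}\Big\}\,dx\geq\frac{d'^2}{\bar V'}. \tag{17}
$$

Fryzlewicz (2018) makes a related comparison of likelihood ratio and Fisz coefficients.

Next let $\kappa^2=1+V(c)$. Since $V\leq C\kappa^2$ within distance $\kappa$ of $c$, (4) gives $\Phi_c(c+\kappa x)\geq\min(x^2,|x|)/C$. Using $k\geq1$, we obtain

$$
kd'^2\leq C(1+s^2)(1+N)^2. \tag{18}
$$

Suppose now that the event in (14) occurs, that is, $kd^2>(y+y^{3/4})\bar V$. Set $\delta=y^{-1/4}/16$. Since $v_1|d|\leq\bar V$ and $y\geq128$, we have $v_1/k\leq|d|/y\leq\delta|d|/2$. There are two cases.

If $\Delta>\delta|d|$, then $D'\geq k\delta^2d^2/4$, and so $\hat\theta^2\leq Cy^{1/2}D'$.

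If $\Delta\leq\delta|d|$, then $|d'|\geq(1-\delta)|d|$. Now $|d|$ is at most the root mean square of $U^\pm$, and for counts it is at most their average. Treating the three terms of $V$ separately therefore gives $\bar V'\leq(1+\delta)^2\bar V$. By (17),

$$
N\geq(1-4\delta)(y+y^{3/4})\geq y+y^{3/4}/2,
$$

and by (18), $\hat\theta^2\leq C(1+s^2)(1+N)^2$.

Thus (14) holds with $D=CD'$ and

$$
Z(y)=C(1+s^2)(1+N)^2\,1(N\geq y+y^{3/4}/2).
$$

By (16), $E\{Z(y)^p\}\leq C(1+s^2)^py^9\exp(-y-y^{3/4}/2)$, which implies (15). □

Put $Z^{(q)}=\sum_{t\neq t_0}Z_t(y_{tq})$ and $\Xi=\max_q(4Z^{(q)}-2^{-q}\hat S)_+$.

**LEMMA 4.** *There is $b_0\geq128$, depending only on $A$, $\gamma$ and $V$, such that $E(\Xi)\leq CM$ whenever $b\geq b_0$.*

*Proof.* Let $B_q=2^{-q}S$. By (7) and (15),

$$
\sum_{t\neq t_0:\,m_t=2^j}E\{Z_t(y_{tq})^p\}\leq Ce^{-b}M^{p-1}B_q(1+|q-j|)^{-8}.
$$

Choose $b_0$ so that $E(Z^{(q)})\leq B_q/16$.

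Suppose that $B_q\geq M$. Within a class of disjoint arcs of scale $2^j$ the summands are independent. The fourth central moment of their sum is therefore at most

$$
C(M^3B_q+M^2B_q^2)(1+|q-j|)^{-8}.
$$

Minkowski's inequality over classes and scales gives

$$
\|Z^{(q)}-EZ^{(q)}\|_{L^4}\leq C(MB_q)^{1/2}. \tag{19}
$$

Let $\mathscr E=\{\hat S<S/2\}$. Off $\mathscr E$, the $q$th term in $\Xi$ is at most $\{4(Z^{(q)}-EZ^{(q)})-B_q/4\}_+$. Its expectation is at most $CM^2/B_q$ if $B_q\geq M$, by (19), and at most $B_q/4$ in any case. Summing the two geometric series gives $E(\Xi1_{\mathscr E^c})\leq CM$.

Since $V(Y_l)\leq C\{1+V(\mu_l)+(Y_l-\mu_l)^2\}$, (3) gives $E(\hat S)\geq S$ and $\mathrm{var}(\hat S)\leq CMS$. Hence $\mathrm{pr}(\mathscr E)\leq CM/S$. Also $\Xi\leq4Z^{(0)}$ and $B_0=S\geq M$. Therefore

$$
E(\Xi1_{\mathscr E})\leq4E(Z^{(0)})\,\mathrm{pr}(\mathscr E)+4\{\mathrm{var}(Z^{(0)})\,\mathrm{pr}(\mathscr E)\}^{1/2}\leq CM. \qquad\square
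$$

### 3·4. *The oracle inequality*

**PROPOSITION 1.** *Let the family be one of the five with $v_2\geq0$, let $W$ satisfy Condition 1, and fix $b\geq b_0$. There are constants $K$ and $C$, depending only on $A$, $\gamma$, $V$ and $b$, such that, for every $n$ and every mean vector $\mu$, the modulator (6) satisfies*

$$
\rho(\hat\theta_{\hat h},\theta)\leq\rho^*(KL+CL^{3/4})+C/n,\qquad L=1+\log(\nu/\rho^*). \tag{20}
$$

*The first term is read as zero if $\rho^*=0$. For the Haar basis, $K=2$.*

*Proof.* Fix $q$, and put $L_t=1+\log_+(2^q/m_t)$. Let $\bar L=\sum R_tL_t/R$, with $\bar L=1$ if $R=0$, and let $\delta=\bar L^{-1/2}$. Write $\varepsilon=\hat\theta-\theta$.

Split the rows other than $t_0$ into $\mathscr L=\{t:\theta_t^2>L_t^{1/4}s_t^2\}$ and its complement $\mathscr N$. Then

$$
s_t^2\leq(1+L_t^{-1/4})R_t\quad(t\in\mathscr L),\qquad \theta_t^2\leq2L_t^{1/4}R_t\quad(t\in\mathscr N). \tag{21}
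$$

Define

$$
H=\sum_{\mathscr L}\min\{\hat\theta_t^2,\lambda(y_{t\hat q})\hat s_t^2\},\qquad G=\sum_{\mathscr N}\hat h_t\hat\theta_t^2,\qquad P=\sum_{\mathscr L}\lambda(y_{tq})\hat s_t^2 .
$$

The rows in $\mathscr N$ contribute at least $\sum_{\mathscr N}\hat\theta_t^2-G$ to (5) at $\hat q$, and at most $\sum_{\mathscr N}\hat\theta_t^2$ at $q$. Since $\hat q$ minimises (5),

$$
H\leq P+2^{-q}\hat S+G-2^{-\hat q}\hat S. \tag{22}
$$

The loss at row $t$ is $\varepsilon_t^2$ if the row is retained and $\theta_t^2$ otherwise. On $\mathscr L$ use $\theta_t^2\leq(1+\delta)\hat\theta_t^2+2\varepsilon_t^2/\delta$. On $\mathscr N$ use $\varepsilon_t^2\leq2\hat\theta_t^2+2\theta_t^2$. This gives

$$
\|\hat\theta_{\hat h}-\theta\|^2\leq(1+\delta)H+2G+2\delta^{-1}\sum_{\mathscr L}\varepsilon_t^2+2\sum_{\mathscr N}\theta_t^2+\varepsilon_{t_0}^2. \tag{23}
$$

The thresholds are nondecreasing in $q$, so we may apply Lemma 3 at $q'=\min(q,\hat q)$. It gives

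$$
4G\leq4Z^{(q')}+C\sum_{\mathscr N}L_t^{1/2}D_t\leq\Xi+(2^{-\hat q}+2^{-q})\hat S+C\sum_{\mathscr N}L_t^{1/2}D_t. \tag{24}
$$

Substituting (22) in (23) leaves at most $4G-2^{-\hat q}\hat S$ from the terms involving $\hat q$, and (24) bounds this quantity. Take expectations and use (3), (7), (15) and Lemma 4. We find that

$$
n\rho(\hat\theta_{\hat h},\theta)\leq(1+\delta)E(P)+C\Big\{\delta^{-1}\sum_{\mathscr L}s_t^2+\sum_{\mathscr N}L_t^{1/2}(\theta_t^2+e_t)+2^{-q}S+M\Big\}.
$$

Jensen's inequality gives $\sum R_tL_t^{3/4}\leq R\bar L^{3/4}$. By (21), Lemma 1(a) with $\omega_t=L_t^{1/2}$, and Lemma 1(c), the expression in braces is therefore at most $C(R\bar L^{3/4}+2^{-q}S+1)$.

It remains to bound $E(P)$. We have $\lambda(y_{tq})\leq2L_t+CL_t^{3/4}$. Convexity of $V$ and (3) give $E(\hat s_t^2)\leq Cs_t^2$.

For the Haar basis we can be more precise. The identity $EV(U)=V(EU)+v_2\,\mathrm{var}(U)$ gives $E(\hat s_t^2)\leq(1+2v_2/m_t)s_t^2$. Moreover $v_2\theta_t^2\leq m_ts_t^2$, so $v_2/m_t\leq L_t^{-1/4}$ on $\mathscr L$.

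Using (21) once more, we conclude that, for every $q$,

$$
n\rho(\hat\theta_{\hat h},\theta)\leq R(K'\bar L+C\bar L^{3/4})+C(2^{-q}S+1), \tag{25}
$$

where $K'$ is a constant, equal to 2 for the Haar basis.

Take the smallest $q$ with $2^{-q}\nu\leq\rho^*$, or $q=J$ if there is none. Since $m_t\geq2$, in both cases $\bar L\leq L$. Also $2^{-q}S\leq\max(n\rho^*,M)$. Lemma 1(b) and (c) now give (20). For the Haar basis $R=n\rho^*$, so the constant 2 is preserved. □

*Remark* 1. The function $x\{1+\log_+(\nu/x)\}$ is nondecreasing. Let $\mathscr H$ be any closed class of modulators, with oracle $\tilde h$ and oracle risk $\tilde\rho\geq\rho^*$. Under the assumptions of Proposition 1,

$$
\rho(\hat\theta_{\hat h},\theta)+E\,\mathrm{ave}(\hat\theta_{\hat h}-\hat\theta_{\tilde h})^2\leq C\tilde\rho\{1+\log_+(\nu/\tilde\rho)\}+C/n .
$$

The same $\hat h$ serves for all classes, and need not belong to $\mathscr H$. With $\nu$ bounded, it is consistent whenever some sequence of deterministic modulators is.

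Minimising the unbiased risk estimate over all modulators, as in equation (12) of Antoniadis & Sapatinas (2001), does not have this property. For the Haar basis and a fixed positive constant Poisson mean, $\rho^*=O(1/n)$. That rule nevertheless retains half of the finest coefficient of every pair $(2,0)$, so its risk stays bounded away from zero.

*Remark* 2. Lemma 1 gives $\nu\leq C(1+n\rho^*)$. Replacing $\rho^*$ by $\max(\rho^*,1/n)$ in (20) therefore yields, for the Haar basis,

$$
\rho(\hat\theta_{\hat h},\theta)\leq\{2\log n+C(\log n)^{3/4}\}(\rho^*+1/n).
$$

The inequality of Donoho & Johnstone (1994) thus holds with its Gaussian leading constant in all five families and for all means.

*Remark* 3. No logarithm is lost on Sobolev ellipsoids. Suppose that $\mathrm{ave}\{(n/m)^{2\alpha}\theta^2\}$ is bounded for some $\alpha>0$, where $m=(m_t)$. Then $\nu$ is bounded.

In (25), use $R_t\leq s_t^2$ and (7) when $m_t\geq2^q$, and use $R_t\leq\theta_t^2$ otherwise. The risk is then $O\{2^{-q}+(2^q/n)^{2\alpha}\}$, which is $O(n^{-2\alpha/(2\alpha+1)})$ for the best $q$. This is the rate stated for $\alpha>\frac12$ in Remark 3 of Antoniadis & Sapatinas (2001). Here it also covers $\alpha\leq\frac12$, where the means may be unbounded.

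### 3·5. *Computation*

The arcs have total length $O(n\log n)$, and (5) is evaluated at $J+1$ values of $q$. The estimator therefore needs $O(n\log n)$ operations. The constant $b_0$ produced by the proof is large, and we make no claim about numerical performance at moderate sample sizes.

## 4. Lower bounds and comparisons

### 4·1. *Optimality of the logarithm and its constant*

The proof below uses the single-spike prior familiar from sparse Gaussian estimation (Johnstone, 2019). We place it at a scale where the likelihood is nearly Gaussian.

**PROPOSITION 2.** *Consider any of the six families, and let Condition 1 hold with fixed constants as $n\to\infty$. Fix an interior mean $c$ and $\nu_0>1+V(c)$. Let $\eta=\eta_n\to0$ with $n\eta\to\infty$, and put $\mathscr M=\{\mu:\rho^*\leq\eta,\ \nu\leq\nu_0\}$. Then*

$$
\inf_{\check\theta}\sup_{\mu\in\mathscr M}\rho(\check\theta,\theta)\geq\{2+o(1)\}\,\eta\log(1/\eta),
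$$

*the infimum being over all estimators. For $v_2\geq0$ and the Haar basis, equality holds and is attained by (6), which uses neither $\eta$ nor $\nu_0$.*

*Proof.* The last assertion follows from the lower bound and (20).

Fix $\delta\in(0,1)$, and put $v=V(c)$ and $\ell=\log(1/\eta)$. Choose a scale $m\in[\ell^2,2\ell^2)$. By (2), at least $n/(Cm)$ rows of this scale have pairwise disjoint arcs. Arrange these in $g=\lfloor(1-\delta)n\eta/v\rfloor$ groups of $N$ rows, with $N$ as large as possible. Then $\log N\sim\ell$.

Select one row uniformly from each group, independently, and set

$$
\mu=c+\tau\sum_{t\ \rm selected}w_t,\qquad \tau^2=2(1-\delta)v\ell .
$$

Since $\max|\mu_l-c|\leq A\tau m^{-1/2}\to0$, we have $n\rho^*\leq(g+1)\{v+o(1)\}$. Hence the prior is supported on $\mathscr M$ for large $n$.

Let $\Lambda_t$ be the likelihood ratio of $c+\tau w_t$ against $c$ on $I_t$. If $t$ is selected, $\log\Lambda_t$ has mean

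$$
\sum_l\Phi_c(c+\tau w_{tl})\sim\tau^2/(2v)=(1-\delta)\ell
$$

and variance $\sum_l\Phi_c'(c+\tau w_{tl})^2V(c+\tau w_{tl})=O(\ell)$. So $\Lambda_t\leq N^{1-\delta/2}$ with probability tending to one, uniformly in $t$.

If $t$ is not selected, a change of measure shows that $\Lambda_t1(\Lambda_t\leq N^{1-\delta/2})$ has mean tending to one and variance at most $N^{1-\delta/2}$. By Chebyshev's inequality, the unselected likelihood ratios in a group sum to at least $N/2$ with probability tending to one.

The posterior probability of the selected row therefore tends to zero in probability, and so does the posterior mean of its coefficient divided by $\tau$. The Bayes risk is at least

$$
\{1+o(1)\}g\tau^2/n=\{2+o(1)\}(1-\delta)^2\eta\ell .
$$

Let $\delta\to0$. □

*Remark* 4. The value $K=2$ does not extend to skewed wavelets. Take Poisson data and a fixed wavelet whose finest rows have $\kappa_3=\sum_lw_{tl}^3\neq0$. For small fixed $x$, put

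$$
\varphi(x)=\sum_l(1+xw_{tl})\log(1+xw_{tl})=x^2/2-\kappa_3x^3/6+O(x^4).
$$

Repeat the proof with

$$
\eta=n^{-1/2},\quad m=2,\quad c=(1-\delta)\ell/\varphi(x),\quad \tau=xc,\quad v=c(1+\kappa_3x).
$$

Here $v$ is the variance of a selected coefficient. The log likelihood ratio again has mean $(1-\delta)\ell$ and variance $O(\ell)$. Also $\nu=O(\ell)$, so $\log(\nu/\eta)\sim\ell$.

Any estimator satisfying (20) must therefore have

$$
K\geq\frac{x^2}{\varphi(x)(1+\kappa_3x)}=2-\frac43\kappa_3x+O(x^2),
$$

which exceeds 2 for a suitable sign of $x$.

### 4·2. *The binomial case*

For binomial data a large coefficient can have zero variance, and it then costs the oracle nothing.

**PROPOSITION 3.** *Let the $Y_l$ be binomial with fixed index $r\geq1$ and means in $[0,r]$.*

(a) *For the Haar basis and every estimator, there is a $\mu$ with $\rho^*\leq r/(4n)$ at which the risk is at least $r^24^{-r}/16$.*

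(b) *Let Condition 1 hold, and suppose that $\max\mu_l\leq(1-\delta)r$ for some $\delta>0$. Then (6), computed with the Poisson variance function $V(z)=z$ and $b\geq b_0$, has risk at most $C_\delta(\rho^*L+1/n)$, where $C_\delta$ also depends on $\delta$.*

*Proof.* (a) Let the pairs $(\mu_{2i-1},\mu_{2i})$ independently equal $(r/2,r/2)$ or $(r,0)$, with equal probabilities. All pairs have the same sum, so $\theta_t\sigma_t=0$ for every $t\neq t_0$. Hence $n\rho^*\leq r/4$.

The outcome $(r,0)$ has probability at least $4^{-r}$ under both possibilities, and the squared distance between them is $r^2/2$. The Bayes risk is thus at least $r^24^{-r}/8$ for each of the $n/2$ pairs.

(b) Define all quantities in § 3 using $V(z)=z$. Lemma 1 is deterministic and is unchanged.

In Lemma 2, take $\Gamma_l=1$ and use the same thinning or addition. A Bernoulli variable of mean $p$ has cumulant generating function at most $p(e^x-1)$, which gives (11). The counts removed or added satisfy $E\{N_l(N_l-1)\}\leq(EN_l)^2$, which gives (12).

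Besides independence, the rest of the proof uses only that

$$
E(\varepsilon_t^2)\leq Cs_t^2,\qquad E(\hat s_t^2)\leq Cs_t^2,\qquad E(\hat S)=S,\qquad \mathrm{var}(\hat S)\leq CMS,
$$

and all of these remain true. So (20) holds with $\rho^*$ and $\nu$ computed from Poisson variances. These variances lie between the binomial variances and $\delta^{-1}$ times them, which proves the claim. □

Among the six families, therefore, the Haar oracle can be mimicked to within a logarithmic factor for all means exactly when the variance function is convex.
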